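# Dyson's density classifies the local laws of finite order in unitary random-matrix models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the infinite systems of levels with unitary symmetry ($\beta=2$) that are described by entire functions of finite order. Three families turn out to coincide. The first consists of the integrable projection kernels of infinite rank built from two real entire functions of finite order without common zeros. The second consists of the extremal Gibbs states of finite order with infinitely many levels; no translation invariance or energy bound is assumed. The third consists of the local limits, with infinitely many levels, of matrix models whose potentials are polynomials of bounded degree with arbitrary $N$-dependent coefficients. Each member is fixed by a Dyson density from an explicit list, and its kernel projects onto the entire functions whose growth is set by the analytic continuation of that density. A root singularity, a jump or a hard wall at the origin is allowed. In their absence, convergent families of real-analytic potentials produce no further limits with infinitely many levels.

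---

Random matrices are useful in physics because level correlations on the scale of the mean spacing forget almost everything about the model [1]. What they retain defines a universality class. New classes have been found one at a time, each by tuning a model to some singularity of its spectrum. This leaves two questions: which local laws can occur at all, and what data single out each of them?

We consider unitary-invariant models, whose $N$ eigenvalues have the law

$$\frac1{\mathcal Z_N}\prod_{i<j}(x_i-x_j)^2\prod_j e^{-2V(x_j)}\,d\mu(x_j).\tag{1}$$

The reference measure is

$$d\mu=w\,dx,\qquad w(x)=c_\pm|x|^{2\alpha}\quad(\pm x>0),\tag{2}$$

with $\alpha>-1/2$ and $c_\pm\ge0$ not both zero. The basic case is $w=1$. The correlation functions with respect to $\mu$ are determinants $\det[K(x_i,x_j)]$ of a two-point kernel. The known limits with infinitely many levels fall into three groups.

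- *Bulk limits.* Where the density is positive one finds the sine kernel [2,3]. Where it vanishes quadratically one finds kernels associated with the second Painlevé equation [4].

- *Origin limits.* A root singularity of $w$ produces the Bessel kernel [5]. It produces Painlevé kernels when it meets a zero or an edge of the density [6].

- *Soft-edge limits.* A square-root edge gives the Airy kernel [3]. At a multicritical edge the density vanishes with exponent $m+1/2$, $m=2,4,\dots$ [7], and the kernels come from the Painlevé I hierarchy [8].

The singularities of the limiting density of a fixed analytic potential are classified [9], but the results above treat prescribed ways of approaching them. Intrinsic characterizations are known for the classical laws, even for all $\beta>0$. The sine process is a Gibbs state [10], and it is the only stationary one of finite energy [11]. The sine, Airy and Hua–Pickrell processes are determined by their own loop equations [12]. To my knowledge, no earlier result characterizes the multicritical laws in this way or shows that the list of laws is complete.

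Kanzieper and Freilikher [13] proposed an organizing principle: all correlations are determined by Dyson's density, continued analytically beyond its support. They argued from an approximate form of Shohat's differential equation [14]. Our aim is to prove an exact form of this principle and to derive from it the complete list.

Let $p$ be a real polynomial with positive leading coefficient. We call $\nu$ an *admissible Dyson density* if it has one of the forms

$$\nu(x)=p(x)\ \text{ on }\Sigma=\mathbb R,\qquad\quad \nu(x)=|x|^{-1/2}p(|x|)\ \text{ on }\Sigma=\pm(0,\infty),\tag{3}$$

subject to the following conditions. The weight $w$ is positive on $\Sigma\setminus\{0\}$. In the first (bulk) case $\deg p$ is even. In the second (edge) case $\deg p$ is odd, unless $w$ vanishes on the other half-line, in which case it is arbitrary. The function $\nu$ describes the levels far from the origin, and it may be negative on a bounded set.

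Continue $\nu$ analytically from $\Sigma$ to the upper half-plane $\mathbb C_+$, and put

$$\Theta(z)=-i\pi\int_0^z\nu(t)\,dt,\qquad U(z)=U(\bar z)=\operatorname{Re}\Theta(z)\qquad(\operatorname{Im}z\ge0),\tag{4}$$

$$\mathcal H_\nu=\big\{h\in L^2(\mu)\ \text{entire}:\ |h(z)|\le C(1+|z|)^Ce^{U(z)}\ \text{for some }C\big\}.\tag{5}$$

**Theorem 1.** (a) *For admissible $\nu$, the space $\mathcal H_\nu$ is closed in $L^2(\mu)$ and has infinite dimension. The orthogonal projection onto it has a kernel $K_\nu$ of the form*

$$K(x,y)=\frac{A(x)B(y)-B(x)A(y)}{x-y},\tag{6}$$

*where $A,B$ are real entire functions of finite order without common zeros.*

(b) *Conversely, let $K$ be a kernel of infinite rank of the form (6), with such $A,B$. Suppose that on the support of $\mu$*

$$\int K(x,t)K(t,y)\,d\mu(t)=K(x,y).\tag{7}$$

*Then $K=K_\nu$ for exactly one admissible $\nu$.*

The next result assumes no determinantal structure. We encode a configuration of levels, together with the field acting on it, by a nonzero real entire function $\zeta$ with only real zeros. For the model (1), $\zeta=e^{-V}\prod(z-x_j)$. Constant factors are ignored, and convergence means locally uniform convergence after normalization. We write $F=\zeta'/\zeta$, and $\langle\cdot\rangle$ denotes expectation.

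Given $r>0$, write $\zeta=\omega\prod_{j\le n}(z-x_j)$, where the $x_j$ are the zeros in $(-r,r)$. Redraw these zeros from the law on $(-r,r)^n$ proportional to $\prod_{i<j}(x_i-x_j)^2\prod_j\omega(x_j)^2d\mu(x_j)$. A law of $\zeta$ is a *Gibbs state* if it is invariant under this operation for every $r$.

**Theorem 2.** *For each admissible $\nu$ there is exactly one law $P_\nu$ on functions $\zeta$ of finite order whose zeros are determinantal with kernel $K_\nu$ and which satisfies, for some $C$,*

$$\big\langle|F(z)-\Theta'(z)|^2\big\rangle\le C(\operatorname{Im}z)^{-2},\qquad z\in\mathbb C_+.\tag{8}$$

*It is a Gibbs state. Every Gibbs state carried by functions of finite order with infinitely many zeros is a mixture of the $P_\nu$, in exactly one way.*

Finally we return to matrices. We consider two kinds of sequences $V=V_N$ in (1), always assuming that $e^{-2V_N}\mu$ has finite moments.

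(P) The $V_N$ are real polynomials of bounded degree, with arbitrary dependence on $N$. This class is invariant under dilations, and under translations if $w=1$, so it already contains its own rescalings.

(A) Here $w=1$ and $V_N(x)=NW_N(x_N+\delta_Nx)$, with $x_N$ bounded and $0<\delta_N\to0$. The $W_N$ are real on $\mathbb R$ and analytic in a fixed connected complex neighbourhood of $\mathbb R$, where they converge locally uniformly to a nonconstant $W$.

**Theorem 3.** (a) *Suppose that along a subsequence of type (P) or (A) the eigenvalues converge in law to a locally finite point process, which has infinitely many points with positive probability. Then the limit is determinantal with kernel $K_\nu$ for some admissible $\nu$.*

(b) *Every $K_\nu$ is the locally uniform limit of the kernels of a sequence of type (P).*

These three theorems are the results of the paper. For $w=1$ and $\nu=1$, Eq. (5) is the Paley–Wiener space and $K_\nu$ is the sine kernel. The choice $\nu=\sqrt{|x|}/\pi$ on $(-\infty,0)$ gives the Airy kernel, and $\nu=1$ with $w=|x|^{2\alpha}$ gives the Bessel kernel. By Theorem 3 the Painlevé kernels also belong to the family, the edge index being $m=\deg p-1$. No tuning within (P) or (A) produces odd $m$ without a wall.

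The true density of states is obtained from Dyson's density by an extremal problem:

$$K_\nu(x,x)=\max\{|h(x)|^2:\ h\in\mathcal H_\nu,\ \|h\|=1\}.\tag{9}$$

This is positive at every real $x$, because zeros can be divided out in (5). The explicit density in Eq. (32) of Ref. [13] vanishes at the origin when $m\ge2$. The principle of that paper is therefore correct, but its Bessel-function formula for $m\ge2$ is not one of these limits.

Theorem 1 lists the de Branges spaces of finite order that lie isometrically in $L^2(\mu)$, have infinite dimension and have no common zeros. The link between such spaces and limiting kernels is developed in Refs. [15], and Weyl functions were applied to universality in Ref. [16]. Tracy and Widom [17] studied kernels (6) under the *assumption* of a differential equation with rational coefficients. Here that equation is derived, by the constant-jump argument of Ref. [18] with positivity replacing prescribed asymptotics.

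**A.** We start with facts that hold in every part of the spectrum. Write $\eta=|\operatorname{Im}z|$, $\tau=(1+|z|^2)/\eta$ and $[a,b]=a_1b_2-a_2b_1$. A function defined off the real axis is *tempered* if it is bounded by $C\tau^C$. A *Herglotz function* is an analytic map $\mathbb C_+\to\mathbb C_+$. We use four elementary facts.

(F1) A Herglotz function obeys $|f'|\le\operatorname{Im}f/\eta$, by the Schwarz–Pick lemma.

(F2) If $|h'/h|\le C/\eta$ in $\mathbb C_+$, then $\tau^{-C}\le|h/h(i)|\le\tau^C$, by integration along a hyperbolic geodesic. The same holds within any half-disc about $0$ that contains $i$. Likewise $f^{\pm1}$ and $(\operatorname{Im}f)^{\pm1}$ are tempered for Herglotz $f$. Derivatives of tempered analytic functions are tempered. By Hadamard's factorization, so is $h'/h$ when $h$ is entire of finite order with real zeros.

(F3) If $h$ is analytic in a disc $\Delta$ with centre $z_0$ and radius $\delta$, then for $k\ge0$

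$$|h(z_0)|\le C_k\,\delta^{-k}\,\frac1{|\Delta|}\int_\Delta\eta^k|h|.\tag{10}$$

This follows from subharmonicity of $\log|h|$ and Jensen's inequality, since the mean of $\log(\delta/\eta)$ over $\Delta$ is bounded above. Hence a tempered entire function is a polynomial, and a tempered function analytic off $0$ is a Laurent polynomial. Suppose also that $U$ has bounded oscillation on discs of radius $(1+|z|)^{-C}$. If $h$ is entire and $he^{-U}$ is tempered, then $|h|\le C(1+|z|)^Ce^U$.

(F4) Consider real analytic functions $h_k$ on discs exhausting $\mathbb C$, with only real zeros and $|h_k(i)|=1$. They are locally bounded if and only if $\eta|h_k'/h_k|$ is locally bounded. One direction follows from (F2) and (F3), the other from the theorems of Montel and Hurwitz.

We say that $G$ *has jump* $h$ if $G(z)-\int_I h(t)(t-z)^{-1}d\mu(t)$ extends analytically across every bounded open interval $I$. Multiplying $G$ by an entire function multiplies its jump by that function.

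A *Weyl pair* consists of a real entire vector $Y=(A,B)$ and a vector $Z=(\tilde A,\tilde B)$, analytic off $\mathbb R$ with $Z(\bar z)=\overline{Z(z)}$, such that:

(W1) $[Z,Y]=1$;

(W2) $f=A/B$ and $-g=-\tilde A/\tilde B$ are Herglotz functions;

(W3) $Z$ has jump $Y$.

Its kernel is (6). The definition and the kernel are invariant when one matrix in $SL_2(\mathbb R)$ is applied to both $Y$ and $Z$. By (W3), $Z=o(1/\eta)$ on vertical approach to $\mathbb R$, so (W1) excludes common zeros of $A$ and $B$. In particular $B$ has only real zeros. The function

$$M=B\tilde B=\frac1{g-f}\tag{11}$$

is Herglotz and has jump $B^2$. Therefore $\int B^2(1+t^2)^{-1}d\mu\le\operatorname{Im}M(i)$. The same reasoning applies to $A$, so $Y/(1+|t|)\in L^2(\mu)$.

By an *ensemble* we mean the law (1) with $n\ge1$ levels and with $e^{-V}$ replaced by a real function $\omega$, where $\sigma=\omega^2\mu$ is nonzero and has finite moments. Suppose that $\omega$ extends to a zero-free analytic function on a disc about $0$. Let $k$ be the projection in $L^2(\sigma)$ onto polynomials of degree less than $n$. The Christoffel–Darboux formula reads $k(x,t)=[\mathbf p(x),\mathbf p(t)]/(x-t)$, where $\mathbf p$ is a multiple of the pair of orthonormal polynomials $(p_n,p_{n-1})$. Put

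$$\mathbf s(z)=\int\frac{\mathbf p(t)\,d\sigma(t)}{t-z},\qquad Y=\omega\,\mathbf p,\qquad Z=\mathbf s/\omega.\tag{12}$$

Then (W1)–(W3) hold in the disc. Indeed, (W3) is clear, and (W1) is the identity $\int k(t,z)\,d\sigma(t)=1$. With $\rho(t)=1/(t-z)$ the same identity gives

$$[\mathbf s(z),\mathbf s(\bar z)]=-(z-\bar z)\,\|(1-k)\rho\|^2 .$$

Together with $[\mathbf p(z),\mathbf p(\bar z)]=(z-\bar z)k(z,\bar z)$, this proves (W2) on all of $\mathbb C_+$.

Two bounds hold for every ensemble:

$$\big\langle|F-\langle F\rangle|^2\big\rangle\le\eta^{-2},\qquad|\langle F\rangle-B'/B|\le\eta^{-1}.\tag{13}$$

The variance is the squared Hilbert–Schmidt norm of $(1-k)\rho k$ (cf. [2,19]). This operator has norm at most $1/\eta$. It has rank one, because $(P(t)-P(z))\rho(t)$ is a polynomial of lower degree for every polynomial $P$. This proves the first bound.

For the second, use orthogonality and then the $z$-derivative of $\int k(z,t)\,d\sigma(t)=1$:

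$$\int\frac{k(t,t)}{z-t}\,d\sigma=\int\frac{k(z,t)}{z-t}\,d\sigma=[\mathbf s(z),\mathbf p'(z)].$$

Thus $\langle F\rangle=[Z,Y']=B'/B-Mf'$, and $|Mf'|\le|f'|/\operatorname{Im}f\le1/\eta$. The computation is valid after any $SL_2(\mathbb R)$ transformation.

Call a sequence of ensembles *exhausting* if the radii of the discs tend to infinity.

**Lemma.** *Suppose an exhausting sequence satisfies one of two conditions:*

(i) *$\eta|\langle F_k\rangle|$ is locally bounded;*

(ii) *$K_k(z,\bar z)$ is locally bounded, and $K_k(i,-i)$ is bounded away from zero.*

*Then along a subsequence $K_k\to K$ locally uniformly in $\mathbb C^2$, and $\zeta_k$ converges in law to an entire function whose zeros are determinantal with kernel $K$. Either $K=0$, or $K$ is the kernel of a Weyl pair and the limit satisfies $\langle|F-B'/B|^2\rangle\le2\eta^{-2}$.*

*Proof.* Use $SL_2(\mathbb R)$ to arrange $f_k(i)=i$ and $g_k(i)\in-i(0,1]$. Then

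$$K_k(i,-i)=|B_k(i)|^2,\qquad(z+i)K_k(z,-i)=\overline{B_k(i)}\,(A_k+iB_k)(z).$$

Under (ii), $B_k$ is therefore locally bounded and $|B_k(i)|$ is bounded below. So (i) follows from (F4) and (13), and we may assume (i).

By (13) and (F4), $B_k/|B_k(i)|$ is locally bounded. So is $A_k/|B_k(i)|=f_kB_k/|B_k(i)|$, by (F3). Pass to a subsequence along which these functions converge, as do $f_k$ and $g_k$. Since $\int_{-1}^1B_k^2\,d\mu\le2\operatorname{Im}M_k(i)\le2$, the numbers $|B_k(i)|$ are bounded, and we may assume that they converge. If the limit is zero, then $K=0$.

Otherwise $Y_k\to Y$ on $\mathbb C$, and $Z_k=M_k(g_k,1)/B_k\to Z$ off $\mathbb R$, with $|Z_k|\le C\eta^{-C}$ on each disc. Property (W1) passes to the limit, and so does (W3) by (F3). In (W2), $g$ could only degenerate to a real constant. Then (W3) would give $A=gB$, contrary to $f(i)=i$.

Finally, (i) and (13) give $\langle\,|\log|\zeta_k(z)/\zeta_k(i)||\,\rangle\le C(1+|\log\eta|)$ on each disc. Subharmonicity of $\log|\zeta_k|$ then gives tightness. Locally uniform convergence of the kernels identifies the law of the limiting zeros. The last bound follows from (13) and Fatou's lemma. ∎

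**B.** We now show that a Weyl pair of finite order obeys Shohat's equation, and that the behaviour of this equation at infinity determines the kernel.

**Proposition.** *Let $(Y,Z)$ be a Weyl pair with $B'/B$ tempered. There is a unique finite linear combination $\Theta$ of the powers $z^{j/2}$, $j\ge1$, such that*

$$|B'/B-\Theta'|\le C/\eta\quad\text{in }\mathbb C_+.\tag{14}$$

*Either $\Theta$ is a real polynomial and $K$ has finite rank, or $\Theta$ is given by (4) with $\nu$ admissible. In the second case $Y$ has finite order, $\mathcal H_\nu$ is closed and of infinite dimension, and $K$ is the kernel of the projection onto it.*

*Proof.* By (F2), Eq. (14) implies

$$\log|B|=\operatorname{Re}\Theta+O(\log\tau).\tag{15}$$

A nonzero combination of positive powers cannot have real part $O(\log|z|)$ throughout a sector. So (15) determines $\Theta$, which proves uniqueness.

*The differential equation.* Put $\partial_\pm=d/dz\pm\alpha/z$ and

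$$b=B\,\partial_-\tilde B-\tilde B\,\partial_+B,\qquad q=\partial_+B\;\partial_-^2\tilde B-\partial_+^2B\;\partial_-\tilde B.$$

Across $\mathbb R\setminus\{0\}$ the boundary values of $\tilde B$ are analytic and differ by $2\pi i\,wB$. Since $\partial_-(wh)=w\,\partial_+h$, the functions $b$ and $q$ are analytic off $0$.

In $\mathbb C_+$ set $\psi=z^\alpha B$ and $\tilde\psi=z^{-\alpha}\tilde B$. Then

$$M=\psi\tilde\psi,\qquad b=\psi\tilde\psi'-\psi'\tilde\psi,\qquad q=\psi'\tilde\psi''-\psi''\tilde\psi'.$$

The functions $M$, $\psi'/\psi$ and $\tilde\psi'/\tilde\psi=M'/M-\psi'/\psi$ are tempered, hence so are $b$ and $q$. By (F3) they are real Laurent polynomials, and

$$b\,\psi''-b'\psi'+q\,\psi=0.\tag{16}$$

This is the exact counterpart of Eq. (25) of Ref. [13].

If $b\equiv0$, then $z^{2\alpha}B^2$ is a multiple of $M$. So $B$ and $A=fB$ are tempered, hence polynomials, and the first alternative holds with $\Theta=0$. From now on $b\not\equiv0$, and we put $Q=-q/b$.

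*Behaviour at infinity.* We have $\psi'/\psi=\ell+\phi$ and $\tilde\psi'/\tilde\psi=\ell-\phi$, where $\ell=M'/(2M)$ and $\phi=-b/(2M)$. Substitution into (16) gives

$$\phi^2-Q=-\ell^2-\ell'+\ell\,b'/b=O(\eta^{-2})\tag{17}$$

for large $|z|$. The estimate uses (F1) and Cauchy's inequality. If $Q=O(z^{-2})$, then (14) holds with $\Theta=0$, and $Y$ is again polynomial.

Otherwise $Q\sim\gamma^2z^{2\lambda-2}$, where $\gamma^2\ne0$ is real and $2\lambda$ is a positive integer. For large $L$, consider the connected region

$$\Omega=\{z\in\mathbb C_+:\ |z|>L,\ \eta|z|^{\lambda-1}>L\}.$$

There $|\phi^2/Q-1|\le1/4$. For one choice of the branch $\sqrt Q\sim\gamma z^{\lambda-1}$ we therefore have

$$|\phi-\sqrt Q|\le C\eta^{-2}|z|^{1-\lambda}\le C/\eta\quad\text{in }\Omega.\tag{18}$$

For large $z$ outside $\Omega$, both $\sqrt Q$ and $\phi$ are $O(1/\eta)$.

Now $\sqrt Q$ is $\gamma z^{\lambda-1}$ times a real power series in $1/z$. Write

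$$\sqrt Q=\Theta'+\kappa/z+O(|z|^{-3/2}),$$

with $\Theta$ a sum of positive powers. Here $\kappa\in\gamma\mathbb R$, and $\kappa=0$ unless $\lambda$ is an integer. This proves (14) for large $z$; on bounded sets it is obvious. Define $U$ from $\Theta$ as in (4). By (15), $Ye^{-U}$ is tempered, and (F3) gives

$$|Y(z)|\le C(1+|z|)^Ce^{U(z)}.\tag{19}$$

*The list.* On each half-line $\Theta$ is either real or purely imaginary. If it is real on both, it is a real polynomial. Then $Ye^{-\Theta}$ is a polynomial by (19), and $K$ has finite rank.

Otherwise let $\Sigma$ be the half-line, or the whole line, on which $\Theta$ is imaginary. Put $\nu=i\Theta'/\pi$. It has one of the forms (3) for a nonzero real polynomial $p$, and we must check the remaining conditions.

By (15), $r^{-\lambda}\log|B(rz)|$ converges in $L^1_{\rm loc}$, as $r\to\infty$, to the leading homogeneous part $u$ of $U$. So the rescaled counting measures of the zeros of $B$ converge to $\Delta u/2\pi$. This measure is the leading term of $\nu$ on $\Sigma$. Hence $\nu$ is positive at each infinite end of $\Sigma$, and $B$ has infinitely many zeros there. Thus $p$ has positive leading coefficient, and it has even degree in the bulk case.

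On a half-line where $w=0$, the function $\tilde B$ is analytic and $M=B\tilde B$ is strictly increasing. So $B$ has at most one zero there. Hence $w>0$ on $\Sigma\setminus\{0\}$.

On a half-line where $w>0$, a primitive of $B$ grows at most polynomially, since $B/(1+|t|)\in L^2(\mu)$. The Phragmén–Lindelöf indicator of an entire function of order $\lambda$ and finite type is continuous, and it does not increase under differentiation [20]. By (15), the indicator of $B$ is $u(e^{i\theta})$. So $u\le0$ on such a half-line. In the edge case $u$ has the sign $(-1)^{\deg p}$ on the half-line opposite to $\Sigma$. Therefore $\nu$ is admissible.

*A bound in $\mathcal H_\nu$.* We claim that every $h\in\mathcal H_\nu$ satisfies

$$|z|^\alpha|h(z)|\,e^{-U(z)}\le C\|h\|\,\eta^{-1/2}.\tag{20}$$

Put $G=z^\alpha he^{-\Theta}$ in $\mathbb C_+$. In the edge case continue $G$ to $\mathbb C\setminus\overline\Sigma$. In the bulk case set $G=0$ in the lower half-plane. Since $U=0$ on $\Sigma$, the boundary values of $G$ have norm at most $C\|h\|$ in $L^2(\Sigma,dx)$.

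Subtract from $G$ the Cauchy integral of its discontinuity. The difference is analytic off $0$, tempered, and $O(\eta^{-1/2})$ near $0$. By (F3) it is a polynomial. It is square integrable on $\Sigma$, so it vanishes. The Cauchy–Schwarz inequality now gives (20) in $\mathbb C_+$, and conjugation gives it below the axis.

By (F3), $|h|\le C\|h\|(1+|z|)^Ce^U$ with $C$ independent of $h$. Hence $\mathcal H_\nu$ is closed.

*The reproducing property.* Let $z=i\eta\to i\infty$. Integrate $\tilde\psi'/\tilde\psi=\ell-\phi$, using (18) and the fact that $\kappa$ is now zero or imaginary. This gives

$$|\tilde B|\le C\eta^\alpha|M|^{1/2}e^{-U}.$$

Since $M$ is Herglotz, $M/z$ has a finite real limit. As $M=-b/(2\phi)$, a nonzero limit would make $\lambda$ an integer and $\gamma$ real, which is the case already excluded. So $M=o(\eta)$, and (20) gives $\tilde Bh\to0$ for every $h\in\mathcal H_\nu$.

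The Weyl pair with first vector $(-B,A)$ has the same $\Theta$, because $A'/A-B'/B=O(1/\eta)$. Hence $\tilde Ah\to0$ as well.

The function $Zh=M(g,1)\,h/B$ is tempered and has jump $Yh$. The integral in the next formula converges absolutely, is tempered, has the same jump, and tends to zero as $z\to i\infty$. By (F3),

$$Z(z)h(z)=\int\frac{Y(t)h(t)}{t-z}\,d\mu(t).$$

Taking the bracket with $Y(z)$ yields $h(z)=\int K(t,z)h(t)\,d\mu(t)$. Also $K(\cdot,z)\in\mathcal H_\nu$, by (19) and $Y/(1+|t|)\in L^2(\mu)$. So $K$ is the reproducing kernel of $\mathcal H_\nu$, that is, the kernel of the projection. The space has infinite dimension because it contains $B/(z-x)$ for every zero $x$ of $B$. ∎

Since $K(z,\bar z)=|B|^2\operatorname{Im}f/\eta$ in $\mathbb C_+$, Eq. (15) shows that $K$ determines $\Theta$, and hence $\nu$.

**C.** We next construct a matrix model for each admissible $\nu$. Cut the density off at a distant soft edge $D$:

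$$\nu_N=\nu\sqrt{1-x^2/D^2}\ \ \text{(bulk)},\qquad\nu_N=\nu\sqrt{1-|x|/D}\ \ \text{(edge)},$$

on $\Sigma_N=\Sigma\cap(-D,D)$. For large $N$ choose $D=D_N\to\infty$ so that $\int\nu_N=N+\alpha$. Define $\Theta_N$ and $U_N$ from $\nu_N$ by (4). Then $U_N\to U$ locally uniformly, and $|\Theta_N'|\le(1+|z|)|\Theta'|$. The function $\Theta_N'$ is real on $\mathbb R\setminus\overline{\Sigma_N}$, so

$$\Theta_N'(z)=-V_N'(z)+\int\frac{\nu_N(t)\,dt}{z-t}\tag{21}$$

for a real polynomial $V_N$ of bounded degree.

Beyond each new endpoint $U_N$ decreases outward, at least linearly at infinity, because $\nu$ is positive there. In the edge case without a wall, the same holds on the opposite half-line outside a fixed interval, because $\deg p$ is odd. Hence $U_N\le C$ on the support of $\mu$, uniformly in $N$, and $e^{-2V_N}\mu$ has finite moments.

For this model, $K_N(z,\bar z)$ is the maximum of $|h(z)|^2/\|h\|^2$ over $h=Pe^{-V_N}$ with $\deg P<N$. For such $h$, the function $z^\alpha he^{-\Theta_N}$ is single-valued off $\overline{\Sigma_N}$ and $O(1/z)$ at infinity, by the choice of $D$. It is therefore the Cauchy integral of its discontinuity. So (20) holds with $U_N$ in place of $U$, uniformly in $N$.

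For a lower bound we discretize $\nu_N$, as is usual in weighted approximation [21]. Since $\nu_N\ge0$ outside a fixed bounded set, there is a nondecreasing integer-valued function $n(t)$, constant on each side outside $[-D,D]$, with $|n(t)-\int_0^t\nu_N|\le C$. Let $x_j$ be its jump points, counted with multiplicity, and put $S=e^{-V_N}\prod(z-x_j)$. Integration by parts in (21) gives

$$|S'/S-\Theta_N'|\le C\int\frac{dt}{|z-t|^2}=\frac{C\pi}\eta .$$

After normalization at $i$, the functions $(|S|e^{-U_N})^{\pm1}$ are tempered uniformly in $N$. By (F3), $|S|\le C(1+|z|)^Ce^{U_N}$. Now divide out a sufficiently large fixed number of the zeros nearest to the origin; these stay in a bounded set. The result is a function $h=Pe^{-V_N}$ with $\deg P<N$, with $\|h\|\le C$, and with $e^{U_N}/|h|$ uniformly tempered.

The two bounds give $\log K_N(z,\bar z)=2U_N+O(\log\tau)$ uniformly in $N$. Together with (F3) they imply condition (ii) of the Lemma. For any limiting Weyl pair, the harmonic function $\log|B|-U$ is $O(\log\tau)$ in $\mathbb C_+$. Its gradient is then tempered, and so is $B'/B$. The Proposition applies, and by (15) its $\Theta$ is the given one. All limit points of $K_N$ thus equal $K_\nu$. This proves Theorems 1(a) and 3(b).

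Now let $K$ be as in Theorem 1(b). Applying (7) at two points where the vectors $Y=(A,B)$ are independent shows that $Y/(1+|t|)\in L^2(\mu)$. So (7) extends to complex arguments, and $K(z,\bar z)\ge0$. Thus $A/B$ is a meromorphic Herglotz function. Since there are no common zeros, the zeros $x_j$ of $B$ are real and simple; order them by modulus. The Herglotz representation of $A/B$ gives, for some $a\ge0$,

$$K(z,t)=aB(z)B(t)+\sum_j\frac{K(z,x_j)K(t,x_j)}{K(x_j,x_j)},\qquad K(z,x_j)=-\frac{A(x_j)B(z)}{z-x_j}.$$

The series converges locally uniformly, and it is infinite because the rank is.

By (7) the terms of the series are mutually orthogonal projections of rank one. If $a>0$, the first term is one more such projection. Keep the first term and $n$ terms of the series. The result projects onto $\omega_n$ times the polynomials of degree less than $n$ (at most $n$ if $a>0$), where $\omega_n=B/\prod_{j\le n}(z-x_j)$.

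Restrict $\omega_n$ to a bounded interval containing $[-n,n]$, so large that this kernel changes by less than $1/n$ for $|z|,|t|\le n$. We obtain an exhausting sequence of ensembles whose kernels converge to $K$.

By the Lemma, $K$ is the kernel of a Weyl pair. The first vector of this pair is a constant linear transform of $(A,B)$, so it has finite order. The Proposition now gives $K=K_\nu$, and Theorem 1 is proved.

**D.** It remains to show that Gibbs states and matrix models yield nothing else.

*Proof of Theorem 2.* Let $\mathcal E_\nu$ be the Borel set of functions $\zeta$ of finite order with

$$F(2^ki)-\Theta'(2^ki)=o(2^{-k/2})\quad\text{as }k\to\infty.$$

These sets are disjoint for different $\nu$. Their members have infinitely many zeros, since otherwise $F$ would be a real polynomial plus $O(1/z)$.

Two functions of finite order with the same zeros have logarithmic derivatives that differ by a polynomial. So a member of $\mathcal E_\nu$ is determined by its zeros, and measurably so by the Lusin–Souslin theorem. By (8) and the Borel–Cantelli lemma, any candidate for $P_\nu$ is carried by $\mathcal E_\nu$. This proves that $P_\nu$ is unique, and that a mixture determines its mixing measure.

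For existence, take a limit in law of the functions $\zeta_N$ of part C. Its zeros have kernel $K_\nu$, and (8) follows from the Lemma and (14). Integrating (8) shows that

$$\int_{\mathbb C}(1+|z|)^{-C}\log^+|\zeta/\zeta(i)|$$

has finite mean for large $C$. By subharmonicity, $\zeta$ has finite order almost surely.

Each $\zeta_N$ has the Gibbs property. Redrawing in $(-r,r)$ depends continuously on $\zeta$ wherever $\zeta(\pm r)\ne0$, which holds almost surely in the limit. So the limit is a Gibbs state.

Now let $P$ be any Gibbs state as in the theorem. Redrawing in $(-r,r)$ samples the conditional law given $(\omega,n)$, and these data generate decreasing $\sigma$-fields as $r$ grows. By backward martingale convergence, for $P$-almost every $\zeta$ the conditional laws converge weakly, along integer $r$, to the conditional law $P^\zeta$ given the tail $\sigma$-field. Almost surely $P^\zeta$ is carried by functions of finite order with infinitely many zeros.

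Fix such a $\zeta$. The conditional laws form an exhausting sequence of ensembles, and they are tight. By (F4), on each disc $\eta|F|\le C$ with probability at least $1/2$, uniformly in $r$. Chebyshev's inequality and (13) then give $\eta|\langle F\rangle|\le C+2$ there. This is condition (i) of the Lemma.

Hence the zeros under $P^\zeta$ are determinantal, with the kernel of a Weyl pair, and $\langle|F-B'/B|^2\rangle\le2\eta^{-2}$. The kernel has infinite rank because there are infinitely many zeros.

By (F2), there is a constant $C$ such that $|F|\le C\tau^C$ everywhere with $P^\zeta$-probability at least $1/2$. Chebyshev's inequality shows that $B'/B$ is tempered. The Proposition gives $K=K_\nu$ and (8). Thus $P^\zeta=P_\nu$ for some $\nu=\nu(\zeta)$, and averaging over $\zeta$ completes the proof. ∎

*Proof of Theorem 3(a).* Put $R_N(z)=\langle zF^2+2\alpha F\rangle$. By (13),

$$\big|\,z\langle F\rangle^2+2\alpha\langle F\rangle-R_N\big|\le|z|\,\eta^{-2}.\tag{22}$$

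In case (P), integrate by parts in (1) along the vector field $x/(z-x)$, which vanishes at the origin. This gives the loop equation

$$R_N(z)=zV_N'(z)^2-2\alpha V_N'(z)-2\Big\langle\sum_j\frac{zV_N'(z)-x_jV_N'(x_j)}{z-x_j}\Big\rangle .$$

So $R_N$ is a polynomial of bounded degree.

In case (A), work first in the unscaled variable $\xi$. Integrate by parts along $\chi(x)/(\xi-x)$, where $\chi$ is a smooth cutoff. This shows that $\langle F^2\rangle$ is analytic across every interval on which $\chi=1$, hence across $\mathbb R$. Locally $N^{-2}\langle F^2\rangle=O(|\operatorname{Im}\xi|^{-2})$. By (F3) and (13), it converges along a subsequence to an analytic function, which off the axis equals

$$\Big(W'(\xi)-\int\frac{d\varrho(t)}{\xi-t}\Big)^2 .$$

Here $\varrho$ is a vague limit of the mean empirical measures. If this function vanished identically, we would get $\varrho=0$ and then $W'=0$, which is excluded. By Hurwitz's theorem only boundedly many zeros approach a limit point of $x_N$. After rescaling, $R_N$ is therefore a polynomial of bounded degree times a factor tending to $1$ locally uniformly.

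In both cases we may pass to a subsequence for which one of two things happens.

The first possibility is that $R_N$ converges to a polynomial. Then (22) gives condition (i) of the Lemma, and it shows that the limiting $B'/B$ is tempered. The limiting kernel has infinite rank by hypothesis, so it is some $K_\nu$ by the Proposition.

The second possibility is that $R_N/s_N^2\to R$, where $s_N\to\infty$ and $R$ is a nonzero polynomial. We show that the limit process then lives on the finite set $\{xR(x)=0\}$, contrary to the hypothesis.

Let $\Delta$ be a disc with real diameter $I$, whose closure avoids the zeros of $zR(z)$. We may assume $w>0$ on $I$. The number $n$ of levels in $I$ is tight. Let $\omega$ be $\zeta_N$ with these zeros divided out, so that $|\omega'/\omega-F|\le n/\eta$. By (13) and (22),

$$\int_\Delta\eta^2\,\big|z(\omega'/\omega)^2-R_N\big|=O(s_N)\quad\text{in probability}.$$

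Fix a compact interval $I'\subset I$. By (F3), with probability tending to one, $\omega'/\omega$ has constant sign and modulus at least $cs_N$ on $I'$.

Condition on $\omega$, on $n$, and on all but one of the levels in $I$. The remaining level has density proportional to $\omega^2P^2w$ on $I$, where $P$ is a polynomial of degree less than $n$. Let $J$ be a compact interval in the interior of $I'$. Choose a compact interval $J'\subset I'$ disjoint from $J$, on the side toward which $|\omega|$ increases. The $L^2$ norms of $P$ on $J$ and $J'$ are comparable, with a constant depending only on $n$ and the intervals. So the level lies in $J$ with probability at most $C_n\exp(-c's_N)$. The limit process thus has no points in $I$, as claimed. ∎

To conclude, for unitary symmetry and the reference weights (2), every local law of finite order with infinitely many levels is a mixture of the laws $K_\nu$. Each $K_\nu$ occurs in a polynomial matrix model, and the models (P) and (A) have no other limits with infinitely many levels. Shohat's equation holds exactly in the form (16). Dyson's density gives the behaviour of its coefficient $q/b$ at infinity, and positivity then fixes the whole kernel through (5). The argument uses $\beta=2$ and finite order in an essential way; other symmetry classes and functions of infinite order are not covered.
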